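# A SHARP CONVERGENCE CRITERION FOR ITERATIVE METHODS FOR QUASI COMPLEMENTARITY PROBLEMS ON GENERAL CONVEX SETS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT.** We study Noor's projected splitting algorithm, with relaxation parameter $\lambda$ and step $\rho$, for the problem

$$u-m(u)\in C,\qquad (T(u),\,v-u+m(u))\ge 0\quad\text{for all } v\in C,$$

when the increments of $m$ and of the two parts of the splitting are bounded by non-negative matrices. Noor treated boxes and asked whether other convex sets can be admitted. We attach a number $r$ to the matrices and prove that, if $r<1$, then on every nonempty closed convex set the problem has exactly one solution, and the algorithm converges linearly for all $0<\lambda\le1$, $0<\lambda\rho\le1$.

Suppose that the components of $u$ are vectors of dimension at least two, or that the matrix bounding $m$ is zero. Then $r<1$ is also necessary for convergence on all data obeying the bounds. In these cases we also find the worst convergence factor exactly, provided that $\rho=1$ or that this factor exceeds $\sqrt{1-\min(\lambda,\lambda\rho)}$. For scalar components in general, the condition is necessary up to the factor $\sqrt2$. Noor's spectral radius condition is shown to be insufficient on every closed convex set in $\mathbb R^n$ which is not a box.

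**KEY WORDS AND PHRASES.** Quasi complementarity problem, quasi variational inequality, projected SOR, matrix majorant, convergence factor.

**2020 AMS SUBJECT CLASSIFICATION CODE.** 90C33, 65K15, 49J40, 47J25.

## 1. INTRODUCTION.

In many equilibrium models the constraint is displaced by the unknown state. The standard example is the implicit obstacle of impulse control, studied by Bensoussan and Lions [2]. If the constraint is a translate $m(u)+C$ of a convex set, the model is a quasi variational inequality. If $C$ is a cone, it is a quasi, or implicit, complementarity problem. Projection methods for these problems have been analyzed along two lines.

The first line bounds the data entry by entry. For the relaxation scheme of Mangasarian [3] this was done by Ahn [4,5]. For implicit problems it was done by Pang [6] and Noor [1], and modulus-based variants are treated in [7,8]. These arguments use the fact that the projection onto an orthant or a box acts on each coordinate separately. In particular, the spectral radius criterion of [1, Theorem 4.2] is confined to $C=[0,b]$, and Remark 4.3 of [1] poses the removal of this restriction as an open question.

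The second line admits any convex set, but describes the data by norms. For $m=0$, see Pang and Chan [9], Dafermos [10] and, for product sets, Pang [11]. Let $T$ be strongly monotone with constant $\alpha$, and let $T$ and $m$ have Lipschitz constants $\beta$ and $\gamma$. Theorem 4.3 of [1] requires $2\gamma+\sqrt{1-\alpha^2/\beta^2}<1$. The factor 2 can be removed by the results of [12,13], and Nesterov and Scrimali [13] reached $\gamma<\alpha/\beta$ with a two-level method. Wachsmuth [14] proved this bound sharp for unique solvability, and found the sharp bound $2\sqrt{\alpha\beta}/(\alpha+\beta)$ for gradient mappings. More recent algorithms for this setting are given in [15,16].

In this paper we answer Noor's question by a theorem which allows matrix bounds and arbitrary convex sets at the same time. The spectral radius is replaced by a number $r$, and the condition $r<1$ can be tested by a convex program.

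* If $r<1$, the algorithm converges linearly for all $0<\lambda\le1$, $0<\lambda\rho\le1$ (Theorem 4.1). The data may be nonlinear, and the Lipschitz constant of $m$ may exceed one.
* Under a condition (D), which holds if all components have dimension at least two or if the matrix bounding $m$ is zero, $r<1$ is necessary for existence, for uniqueness and for convergence over the class of data with the given bounds. Under (D) we also obtain the exact worst convergence factor, when $\rho=1$ or when this factor exceeds $\sqrt{1-\min(\lambda,\lambda\rho)}$. Without (D), $r<\sqrt2$ is necessary (Theorem 4.2).
* Under (D) and in finite dimensions, the threshold $r=1$ cannot be raised even for a single prescribed product of smooth convex bodies (Theorem 4.3).
* The original spectral radius condition is insufficient on every set which is not a box (Theorem 4.4).

Our concern is with general sets. For boxes with scalar components, we do not claim to supersede the coordinatewise results of [6,7,8].

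The proof does not estimate one step at a time. It measures the whole history of each component in a weighted $\ell^2$ norm, and shows that these norms satisfy, up to an initial term, a finite system of inequalities. For $\rho\neq1$ we use the multipliers of Zames and Falb [17] (see also [18]), in the weighted form of [19,20]. The use of Lipschitz inequalities between different iterates appears in [21]. Exactness over a class with prescribed moduli is modelled on the theory of H-matrices [22], and is akin to the convex robust stability tests for positive systems [23]. Counterexamples supported on a line were used by Wachsmuth [14].

Section 2 states the problem and defines $r$. Section 3 describes the algorithm and its special cases. The theorems are proved in Section 4.

## 2. PRELIMINARIES AND BASIC RESULTS.

Let $H=H_1\times\dots\times H_n$ be a product of nonzero real Hilbert spaces, with inner product $(u,v)=\sum_i(u_i,v_i)$ and norm $\|\cdot\|$. We write

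$$|u|=(\|u_1\|,\dots,\|u_n\|)^T.$$

Inequalities between real vectors or matrices are entrywise, and $\sigma$ denotes the spectral radius. A non-negative $n\times n$ matrix $Q$ is a *majorant* of $F:H\to H$ if

$$|F(u)-F(v)|\le Q|u-v|\qquad\text{for all }u,v\in H.$$

Theorem 4.2 of [1] concerns the case $H_i=\mathbb R$, and Theorem 4.3 of [1] the case of a single component.

Fix a partition $\mathcal J$ of $\{1,\dots,n\}$, and let

$$C=\prod_{J\in\mathcal J}C_J,\qquad C_J\subset\prod_{i\in J}H_i\ \text{ nonempty, closed and convex}.\tag{2.1}$$

*If $\mathcal J$ has one member, then $C$ is an arbitrary nonempty closed convex set.* A finer partition records whatever product structure is available. Given $m,T:H\to H$, we seek $u$ such that

$$u-m(u)\in C,\qquad (T(u),\,v-u+m(u))\ge0\quad\text{for all }v\in C.\tag{2.2}$$

For a cone $C$ with dual cone $C^*$, this is the quasi complementarity problem

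$$u-m(u)\in C,\qquad T(u)\in C^*,\qquad (u-m(u),T(u))=0.$$

Fix $E=\operatorname{diag}(e_1,\dots,e_n)$ with $e_i>0$, acting on $H$ by $(Eu)_i=e_iu_i$. Put

$$\langle u,v\rangle_J=\sum_{i\in J}e_i^{-1}(u_i,v_i),\qquad \langle u,v\rangle=\sum_{J\in\mathcal J}\langle u,v\rangle_J .$$

Let $P_C$ be the projection onto $C$ for $\langle\cdot,\cdot\rangle$. We call $s$ *normal to $C$ at $p$* if $p=P_C(p+s)$. By (2.1), this means that

$$p\in C,\qquad \langle s,v-p\rangle_J\le0\quad\text{for all }v\in C,\ J\in\mathcal J.\tag{2.3}$$

Thus $u$ solves (2.2) if and only if $-ET(u)$ is normal to $C$ at $u-m(u)$.

For real numbers $y,a,w\ge0$, define

$$\varphi(y,a,w)=\tfrac12\Big\{y^2-a^2-w^2+\operatorname{dist}\big(y,\,[\,|a-w|,\,a+w\,]\big)^2\Big\}.\tag{2.4}$$

This function is continuous and positively homogeneous of degree two.

**Lemma 2.1.** If vectors of a nonzero real Hilbert space satisfy $\|\mathbf y\|=y$, $\|\mathbf a\|\le a$ and $\|\mathbf w\|\le w$, then

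$$(\mathbf y-\mathbf a,\mathbf y-\mathbf w)\ge\varphi(y,a,w).\tag{2.5}$$

Equality can be attained in a plane. It can be attained on a line unless $|a-w|<y<a+w$, and hence always if $aw=0$. In particular, $\varphi$ is non-increasing in $a$ and in $w$.

PROOF. The left side of (2.5) is affine in $\mathbf a$ and in $\mathbf w$, so we may suppose that $\|\mathbf a\|=a$ and $\|\mathbf w\|=w$. Then

$$2(\mathbf y-\mathbf a,\mathbf y-\mathbf w)=y^2-a^2-w^2+\|\mathbf y-(\mathbf a+\mathbf w)\|^2 .$$

The norm of $\mathbf a+\mathbf w$ lies in $[|a-w|,a+w]$, which gives (2.5). Every value in this interval occurs in a plane, and the end points occur on a line. Take the value nearest to $y$, and take $\mathbf y$ in the direction of $\mathbf a+\mathbf w$. This gives equality. Finally, $\varphi$ is thus a minimum over sets which grow with $a$ and $w$. ∎

**Definition 2.1.** For non-negative matrices $N$ and $K$, let $r(N,K)$ be the largest $t\ge0$ for which the system

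$$\sum_{i\in J}e_i^{-1}\varphi\big(tx_i,(Nx)_i,(Kx)_i\big)\le0\qquad\text{for all }J\in\mathcal J\tag{2.6}$$

has a solution $x\in\mathbb R^n$ with $x\ge0$, $x\ne0$.

This number also depends on $E$ and $\mathcal J$, but not on the spaces $H_i$. We write $\hat Q=E^{-1/2}QE^{1/2}$.

**Lemma 2.2.**

(i) The values of $t\ge 0$ for which (2.6) has such a solution form a compact interval $[0,r(N,K)]$, and

$$r(N,K)^2\le\sigma(\hat N^T\hat N+\hat K^T\hat K).\tag{2.7}$$

Moreover, $r$ is non-decreasing in $N$ and $K$, and $r(tN,tK)=t\,r(N,K)$ for $t>0$.

(ii) If $r(N,K)<1$, there is a constant $c_0$ such that $\|x\|\le c_0\varepsilon$ whenever $x\ge0$, $\varepsilon\ge0$ and

$$\sum_{i\in J}e_i^{-1}\varphi\big(x_i,(Nx)_i+\varepsilon,(Kx)_i+\varepsilon\big)\le0\qquad\text{for all }J\in\mathcal J.\tag{2.8}$$

PROOF. (i) The value $t=0$ is admissible, since $\varphi(0,a,w)=-aw$. Adding the inequalities (2.6) and using $2\varphi\ge y^2-a^2-w^2$ bounds $t^2$ by the right side of (2.7). The admissible set is closed, because we may take $\|x\|=1$. For $0<s<1$ we have

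$$\varphi(sy,a,w)=s^2\varphi(y,a/s,w/s)\le s^2\varphi(y,a,w),$$

so this set is an interval. The last assertions follow from the monotonicity and homogeneity of $\varphi$.

(ii) Otherwise, by homogeneity, (2.8) has solutions with $\|x\|=1$ and $\varepsilon\to0$. A limit point solves (2.6) with $t=1$, a contradiction. ∎

**Remark 2.1.** Let $\Psi_J(\xi)$ be the left side of (2.6) with $t=1$ and $x_i=\sqrt{\xi_i}$. Then $r(N,K)<1$ if and only if $\max_J\Psi_J$ has a positive minimum on the unit simplex. This is a convex program.

Indeed, let $x,x',x''$ correspond to $\xi,\xi',\xi+\xi'$. Minkowski's inequality gives $(Nx)_i^2+(Nx')_i^2\le(Nx'')_i^2$, and likewise for $K$. Apply (2.5) to the orthogonal direct sums of the planar triples which give equality for $x$ and for $x'$. We obtain $\Psi_J(\xi+\xi')\le\Psi_J(\xi)+\Psi_J(\xi')$. Since $\Psi_J$ is positively homogeneous of degree one, it is convex.

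## 3. ALGORITHMS.

Let $L:H\to H$ be the part of $T$ which is evaluated at the new iterate. Iterates carry upper indices.

**ALGORITHM 3.1.** Given $u^0\in H$ and $\lambda,\rho>0$, determine $u^{k+1}$, $k=0,1,\dots$, from

$$u^{k+1}=(1-\lambda)u^k+\lambda m(u^k)+\lambda P_C\big[u^k-\rho E\{T(u^k)+L(u^{k+1})-L(u^k)\}-m(u^k)\big].\tag{3.1}$$

**Special Cases 3.1.**

1. For $L=0$ and $E=I$, this is Algorithm 3.1 of [1].
2. For $T(u)=Mu+q$, a strictly triangular matrix $L$ and a box $C$, it is Algorithm 3.3 of [1].
3. If in addition $m=0$, we obtain the projected Jacobi and SOR methods of [3,4,5].

**Remark 3.1.** The operator $P_C$ is the ordinary projection if $C$ is a box or if $E$ is scalar. In other cases the weighted projection is needed for the fixed points to solve (2.2). The version with the ordinary projection is covered on replacing $(E,T,L)$ by $(I,ET,EL)$. For $L\ne0$ the step is in general implicit, and its solvability is part of Theorem 4.1. We also note that (3.1) is unchanged when $(\rho,E)$ is replaced by $(\rho/t,tE)$, $t>0$.

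Define

$$W(u)=u-E\{T(u)-L(u)\},\qquad V(u)=-EL(u),$$

so that $ET=I-W-V$.

**Definition 3.1.** Let $N,K',K''$ be non-negative matrices. The class $\mathcal P$ consists of all data $(C,m,T,L)$ such that $C$ has the form (2.1), and $m,W,V$ have the majorants $N,K',K''$, respectively. We put

$$K=K'+K'',\qquad r=r(N,K).$$

For $T(u)=Mu+q$ and a matrix $L$ on $\mathbb R^n$, one may take $K'=|I-E(M-L)|$ and $K''=E|L|$. If $E^{-1}$ is the diagonal of $M$, and $L$ is zero or the strictly lower part of $M$, then $K$ is the modulus of the Jacobi matrix.

From now on,

$$\nu=\lambda\rho,\qquad \tau=\min(\lambda,\nu).$$

**Lemma 3.1.** The passage from $u^{k-1}$ to $u^k$ obeys (3.1) if and only if $s^k$ is normal to $C$ at $p^k$, where

$$\begin{aligned}\lambda p^k&=u^k-(1-\lambda)u^{k-1}-\lambda m(u^{k-1}),\\ -\lambda s^k&=u^k-(1-\nu)u^{k-1}-\nu\{W(u^{k-1})+V(u^k)\}.\end{aligned}\tag{3.2}$$

A constant sequence obeys (3.1) if and only if its value solves (2.2).

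PROOF. The argument of $P_C$ in this step is

$$(1-\rho)u^{k-1}+\rho\{W(u^{k-1})+V(u^k)\}-m(u^{k-1})=p^k+s^k.$$

So the step says that $p^k=P_C(p^k+s^k)$. For a constant sequence with value $u$, we have $p^k=u-m(u)$ and $s^k=-\rho ET(u)$. ∎

## 4. CONVERGENCE ANALYSIS.

Throughout this section we assume that

$$0<\lambda\le1,\qquad 0<\lambda\rho\le1.\tag{4.1}$$

For $1-\tau<z\le1$, put

$$N(z)=\frac{\lambda}{z-1+\lambda}\,N,\qquad K(z)=\frac{\nu}{z-1+\nu}\,(K'+zK'').\tag{4.2}$$

These matrices are non-increasing in $z$, and $N(1)=N$, $K(1)=K$.

We need some notation for finite sequences. Fix such a $z$ and an integer $\ell\ge0$. On strings $f=(f^0,\dots,f^\ell)$ with values in a Hilbert space, let

$$[f,g]=\sum_{k=0}^{\ell}z^{-2k}(f^k,g^k),\qquad \|f\|_z=[f,f]^{1/2},\qquad Zf=(0,f^0,\dots,f^{\ell-1}).$$

For $\tau\le\mu\le1$, put $B_\mu=I-(1-\mu)Z$. Then

$$\|Z\|_z\le \frac1z,\qquad \|B_\mu^{-1}\|_z\le\frac{z}{z-1+\mu},\tag{4.3}$$

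the second bound coming from the Neumann series. Finally, let

$$\Pi_\mu=B_\tau B_\mu^{-1}=I-\sum_{j\ge1}\omega_jZ^j,\qquad \omega_j=(\mu-\tau)(1-\mu)^{j-1}.$$

All these operators commute, and $\Pi_\tau=I$.

Part (iii) of the next lemma is the weighted Zames–Falb inequality [19,20], written for a normal cone and its inverse. Part (ii) shows that these particular multipliers also preserve matrix majorants.

**Lemma 4.1.** Let $\tau<\mu\le1$, $z^2\ge1-\tau$ and $\Pi=\Pi_\mu$.

(i) We have $\sum_j\omega_jz^{-2j}\le1$ and $\|\Pi\|_z\le2$.

(ii) Let $F$ have the majorant $Q$. For any $\bar u,u^0,\dots,u^\ell\in H$, put $d^k=u^k-\bar u$ and $f^k=F(u^k)-F(\bar u)$. Then

$$\|\Pi f_i\|_z\le\sum_{j=1}^nQ_{ij}\|\Pi d_j\|_z,\qquad i=1,\dots,n.\tag{4.4}$$

(iii) Let $s^k$ be normal to $C$ at $p^k$ for $0\le k\le\ell$. Put $\tilde p^k=p^k-p^0$ and $\tilde s^k=s^k-s^0$. Then, for each $J\in\mathcal J$,

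$$\sum_{i\in J}e_i^{-1}[\Pi\tilde p_i,\tilde s_i]\ge0,\qquad \sum_{i\in J}e_i^{-1}[\tilde p_i,\Pi\tilde s_i]\ge0.$$

PROOF. (i) The series has the sum $(\mu-\tau)/(z^2-1+\mu)\le1$. Hence $\|\Pi\|_z\le1+\sum_j\omega_jz^{-j}\le2$.

(ii) For any string $g$ we have $\|\Pi g\|_z^2=\sum_{j,k}\Gamma_{jk}(g^j,g^k)$, with a symmetric matrix $\Gamma$ independent of $g$. The $\omega_j$ are non-increasing. So, for $j<k$, part (i) gives

$$\Gamma_{jk}=z^{-2k}\Big(-\omega_{k-j}+\sum_{h=1}^{\ell-k}z^{-2h}\omega_h\,\omega_{k-j+h}\Big)\le0.$$

The numbers $b_k=1-\omega_1-\dots-\omega_k$ are non-negative and non-increasing. Hence the row sums of $\Gamma$ satisfy

$$\Gamma_j:=\sum_k\Gamma_{jk}=z^{-2j}\Big(b_j-\sum_{h=1}^{\ell-j}z^{-2h}\omega_h\,b_{j+h}\Big)\ge0.$$

Consequently

$$\|\Pi g\|_z^2=\sum_{j<k}|\Gamma_{jk}|\,\|g^j-g^k\|^2+\sum_j\Gamma_j\|g^j\|^2,\tag{4.5}$$

with non-negative coefficients. Now $|f^j-f^k|\le Q|d^j-d^k|$ and $|f^j|\le Q|d^j|$. Minkowski's inequality for the weighted sum (4.5) yields (4.4).

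(iii) Put $h^k=-\langle s^0,\tilde p^k\rangle_J$. By (2.3), $h^k\ge0=h^0$, and for all $j,k$,

$$\langle\tilde s^k,\tilde p^k-\tilde p^j\rangle_J=\langle s^k,p^k-p^j\rangle_J+h^k-h^j\ge h^k-h^j.$$

Since

$$(\Pi\tilde p)^k=b_k(\tilde p^k-\tilde p^0)+\sum_{j=1}^k\omega_j(\tilde p^k-\tilde p^{k-j}),$$

it follows that $\langle\tilde s^k,(\Pi\tilde p)^k\rangle_J\ge(\Pi h)^k$. The first inequality now follows from

$$\sum_kz^{-2k}(\Pi h)^k\ge\Big(1-\sum_j\omega_jz^{-2j}\Big)\sum_kz^{-2k}h^k\ge0.$$

For the second, put $g^k=\langle s^k,\tilde p^k\rangle_J$. Then $g^k\ge0=g^0$ and

$$\langle\tilde s^k-\tilde s^j,\tilde p^k\rangle_J=g^k-g^j-\langle s^j,p^k-p^j\rangle_J\ge g^k-g^j.$$

The same argument applies with $\tilde p$ and $\tilde s$ interchanged. ∎

**Lemma 4.2.** Let the data belong to $\mathcal P$, and let $1-\tau<z\le1$ satisfy $r(N(z),K(z))<1$. Let $\{u^k\}$ and $\{\bar u^k\}$ both obey (3.1). Assume either that $\rho=1$, or that $\{\bar u^k\}$ is constant and $z^2\ge1-\tau$. Then

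$$\|u^k-\bar u^k\|\le c\,z^k\|u^0-\bar u^0\|,\qquad k=0,1,\dots,$$

where $c$ depends only on $N,K',K'',E,\mathcal J,\lambda,\rho$ and $z$.

PROOF. Fix $\ell$, and put $d^k=u^k-\bar u^k$. Let $a^k,w^k,v^k$ be the corresponding differences of $m,W,V$; for example, $a^k=m(u^k)-m(\bar u^k)$. With the notation (3.2) for both sequences, put $\xi^0=\eta^0=0$ and

$$\xi^k=\lambda(p^k-\bar p^k),\qquad \eta^k=-\lambda(s^k-\bar s^k),\qquad 1\le k\le\ell.$$

Then

$$\xi=B_\lambda d-\lambda Za-\delta,\qquad \eta=B_\nu d-\nu(Zw+v)-\delta',\tag{4.6}$$

where $\delta=(d^0,0,\dots,0)$ and $\delta'=(d^0-\nu v^0,0,\dots,0)$.

We claim that

$$\sum_{i\in J}e_i^{-1}[\Pi_\lambda\xi_i,\Pi_\nu\eta_i]\le0\qquad\text{for all }J\in\mathcal J.\tag{4.7}$$

If $\rho=1$, both multipliers equal $I$, and (2.3) gives $\langle\xi^k,\eta^k\rangle_J\le0$ for each $k$. If $\rho\ne1$, one multiplier equals $I$ and the other is covered by Lemma 4.1. In that case $\bar p^k$ and $\bar s^k$ are constant. Taking their values as $p^0$ and $s^0$, we obtain (4.7) from Lemma 4.1(iii).

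Now let $y=B_\tau d$ and $Y_i=\|y_i\|_z$. By (4.6),

$$\begin{aligned}y-\Pi_\lambda\xi&=\lambda Z\Pi_\lambda a+\Pi_\lambda\delta,\\ y-\Pi_\nu\eta&=\nu(Z\Pi_\nu w+\Pi_\nu v)+\Pi_\nu\delta'.\end{aligned}$$

For $\mu=\lambda,\nu$ we have $\Pi_\mu d=B_\mu^{-1}y$, and therefore

$$\|\Pi_\mu d_j\|_z\le\frac{z}{z-1+\mu}\,Y_j.$$

We apply (4.4) to $m$, $W$ and $V$. When the multiplier is $I$, that inequality is simply Minkowski's and does not need $\{\bar u^k\}$ to be constant. Together with (4.2) and (4.3), it gives

$$\|y_i-\Pi_\lambda\xi_i\|_z\le(N(z)Y)_i+\varepsilon,\qquad \|y_i-\Pi_\nu\eta_i\|_z\le(K(z)Y)_i+\varepsilon,$$

where $\varepsilon=2(1+\|K''\|)\|d^0\|$ and $\|K''\|$ is the spectral norm.

Lemma 2.1, applied in the Hilbert space of strings with values in $H_i$, turns (4.7) into

$$\sum_{i\in J}e_i^{-1}\varphi\big(Y_i,(N(z)Y)_i+\varepsilon,(K(z)Y)_i+\varepsilon\big)\le0\qquad\text{for all }J\in\mathcal J.$$

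By Lemma 2.2(ii), $\|Y\|\le c_0\varepsilon$, with $c_0$ independent of $\ell$. Since $d=B_\tau^{-1}y$, we conclude that

$$z^{-\ell}\|d^\ell\|\le\|d\|_z\le\frac{z}{z-1+\tau}\,c_0\varepsilon.$$

As $\ell$ is arbitrary, the lemma is proved. ∎

When $r<1$, we define

$$z_*=\inf\{z\in(1-\tau,1]:\ r(N(z),K(z))<1\},$$

$$\bar z=\begin{cases}z_*,&\rho=1,\\ \max(z_*,\sqrt{1-\tau}),&\rho\ne1.\end{cases}$$

We can now prove the main result.

**THEOREM 4.1.** Let $r<1$, and let the data belong to $\mathcal P$. Then (2.2) has exactly one solution $u$. For all $\lambda,\rho$ satisfying (4.1) and every $u^0\in H$, Algorithm 3.1 determines a unique sequence, and

$$\|u^k-u\|\le c\,z^k\|u^0-u\|\qquad\text{for every }z\in(\bar z,1].\tag{4.8}$$

The constant $c$ depends on $z$, but is the same for all data in $\mathcal P$. Moreover,

$$z_*\le1-\tau(1-r),\qquad \bar z\le1-\tau\min(1-r,\tfrac12)<1.\tag{4.9}$$

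PROOF. *Existence and uniqueness.* Consider first the explicit iteration with $\lambda=\rho=1$ and $L=0$. It is generated by

$$F(u)=m(u)+P_C[u-ET(u)-m(u)].$$

Here $I-ET=W+V$ has the majorant $K$, and the matrices (4.2) are $N/z$ and $K/z$. Choose $z\in(r,1)$. By Lemma 4.2, the $k$-fold composition of $F$ has Lipschitz constant at most $cz^k$, so it is a contraction for large $k$. Hence $F$ has exactly one fixed point. By Lemma 3.1, this is the only solution of (2.2). We have used only that $m$ and $I-ET$ have the majorants $N$ and $K$.

*The steps are well defined.* Return to general $\lambda,\rho,L$. Given $u^{k-1}$, put

$$b=(1-\lambda)u^{k-1}+\lambda m(u^{k-1}),\qquad b'=(1-\nu)u^{k-1}+\nu W(u^{k-1}).$$

By Lemma 3.1, the step requires $-(u^k-\nu V(u^k)-b')$ to be normal to $\lambda C$ at $u^k-b$. This is a problem (2.2) on the set $\lambda C$, with $m$ replaced by the constant $b$, and $I-ET$ replaced by $\nu V+b'$. These mappings have the majorants $N$ and $K$, since $\nu K''\le K$. By the first part, $u^k$ exists and is unique.

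*The rate.* If $\bar z<z\le1$, then $r(N(z),K(z))<1$ by monotonicity. Lemma 4.2 with $\bar u^k=u$ gives (4.8).

Finally, let $r<t\le1$ and $z=1-\tau(1-t)$. For $\mu\ge\tau$ we have $z-1+\mu\ge\mu t$. Thus $N(z)\le N/t$ and $K(z)\le K/t$, so that $r(N(z),K(z))\le r/t<1$. Letting $t$ decrease to $r$ proves the first bound in (4.9). The second follows from $\sqrt{1-\tau}\le1-\tau/2$. ∎

We turn to necessity, for which we use the following condition.

**(D)** For each $i$, either $\dim H_i\ge2$, or the $i$-th row of $N$ or of $K$ is zero.

It holds, for example, for planar or complex components. It also holds on $\mathbb R^n$ when $N=0$.

**Lemma 4.3.**

(i) Suppose that (D) holds and $r(N,K)\ge1$, or that $r(N,K)\ge\sqrt2$. Then there are $\mathbf x,\mathbf a,\mathbf w\in H$ with $\mathbf x\ne0$ such that

$$|\mathbf a|\le N|\mathbf x|,\qquad |\mathbf w|\le K|\mathbf x|,\qquad \langle\mathbf x-\mathbf a,\mathbf x-\mathbf w\rangle_J=0\quad\text{for all }J\in\mathcal J.\tag{4.10}$$

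(ii) If $Q\ge0$ and $|\mathbf a|\le Q|\mathbf x|$, there is a linear mapping $A$ of finite rank, with majorant $Q$, such that $A\mathbf x=\mathbf a$.

PROOF. (i) It suffices to obtain (4.10) with $\le0$ in place of $=0$. Indeed, the inner product over $J$ becomes non-negative when $\mathbf a_J$ and $\mathbf w_J$ are replaced by zero. So it vanishes when both are multiplied by a suitable factor in $[0,1]$.

Under (D), take a solution $x$ of (2.6) with $t=1$, and choose in each $H_i$ a triple giving equality in Lemma 2.1. This settles the first case.

If $r\ge\sqrt2$, take a solution of (2.6) with $t=1$ for the matrices $N/\sqrt2$ and $K/\sqrt2$. It is then enough to find, for given $y,a,w\ge0$, real numbers $a',w'$ with

$$|a'|\le\sqrt2a,\qquad |w'|\le\sqrt2w,\qquad (y-a')(y-w')\le\varphi(y,a,w).$$

By symmetry and Lemma 2.1, we may assume that $a\ge w$ and $a-w<y<a+w$. Take $a'=\sqrt2a$. Take $w'=-\sqrt2w$ if $y\le\sqrt2a$, and $w'=\sqrt2w$ otherwise. The difference

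$$(y-a')(y-w')-\tfrac12(y^2-a^2-w^2)$$

is convex in $y$ on each side of $\sqrt2a$. At $y=\sqrt2a$ it equals $(w^2-a^2)/2\le0$. With $s=\sqrt2-1$, its value at $y=a-w$ is $aw-(w+sa)(a+sw)\le0$. If $a+w>\sqrt2a$, its value at $y=a+w$ is $(w-sa)(a-sw)-aw\le0$. Hence it is non-positive on the whole interval.

(ii) Put

$$(Au)_i=\frac{\mathbf a_i}{(Q|\mathbf x|)_i}\sum_{j:\,\mathbf x_j\ne0}Q_{ij}\frac{(\mathbf x_j,u_j)}{\|\mathbf x_j\|},$$

with $(Au)_i=0$ when $(Q|\mathbf x|)_i=0$. ∎

For $r<1$, let $\theta$ be the supremum of $\limsup_k\|u^k-u\|^{1/k}$ over all data in $\mathcal P$ and all initial points.

**THEOREM 4.2.** Let (D) hold, and fix $\lambda,\rho$ satisfying (4.1). The following are equivalent.

(a) $r<1$.

(b) Every problem in $\mathcal P$ has a solution.

(c) No problem in $\mathcal P$ has two solutions.

(d) For all data in $\mathcal P$ and every initial point, Algorithm 3.1 is well defined and converges.

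If they hold, then $z_*\le\theta\le\bar z$. In particular,

$$\theta=z_*\qquad\text{if }\rho=1,\ \text{ or }z_*\ge\sqrt{1-\tau},\ \text{ or }\theta>\sqrt{1-\tau}.$$

Without (D), each of (b), (c) and (d) implies $r<\sqrt2$.

PROOF. By Theorem 4.1, (a) implies (b), (c), (d) and $\theta\le\bar z$. The limit of a convergent sequence obeying (3.1) is a solution, so (d) implies (b).

*A construction.* Let $1-\tau<z\le1$, and suppose that Lemma 4.3(i) applies to $N(z)$ and $K(z)$. Take the vectors $\mathbf x,\mathbf a,\mathbf w$ which it provides. Splitting each component proportionally, write

$$\frac{z-1+\nu}{\nu}\,\mathbf w=\mathbf w'+z\mathbf w'',\qquad |\mathbf w'|\le K'|\mathbf x|,\quad |\mathbf w''|\le K''|\mathbf x|.$$

By Lemma 4.3(ii), there are linear mappings $A,W,V$ of finite rank, with majorants $N,K',K''$, such that

$$\lambda A\mathbf x=(z-1+\lambda)\mathbf a,\qquad \nu(W+zV)\mathbf x=(z-1+\nu)\mathbf w.$$

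The data

$$m=A,\qquad T=E^{-1}(I-W-V),\qquad L=-E^{-1}V,\qquad C_J=\operatorname{span}\{(\mathbf x-\mathbf a)_J\}$$

belong to $\mathcal P$. For $u^k=z^k\mathbf x$, formulas (3.2) give

$$\lambda p^k=z^{k-1}(z-1+\lambda)(\mathbf x-\mathbf a),\qquad -\lambda s^k=z^{k-1}(z-1+\nu)(\mathbf x-\mathbf w).$$

So $p^k\in C$, and $s^k$ is orthogonal to $C$ by (4.10). Hence $u^k=z^k\mathbf x$ obeys (3.1).

*Necessity.* Suppose that (D) holds and $r\ge1$, or that $r\ge\sqrt2$. Use the construction with $z=1$. Both $0$ and $\mathbf x$ are solutions, so (c) fails.

The linear operator

$$R=(I-P_C)(I-A)+P_C(I-W-V)$$

differs from $I$ by an operator of finite rank, and $R\mathbf x=0$. Hence some $b\in H$ is not in its range. Add the constant $b$ to both $m$ and $W$, which leaves the majorants unchanged. A solution of the new problem would satisfy

$$(I-P_C)(u-Au-b)=0,\qquad P_C(u-Wu-Vu-b)=0,$$

and therefore $Ru=b$. So (b) fails, and with it (d).

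*The lower bound.* Let (D) hold and $r<1$. If $1-\tau<z<z_*$, then $r(N(z),K(z))\ge1$, and (D) holds for these matrices. The construction gives a problem with the solution $0$ and iterates $z^k\mathbf x$. Thus $\theta\ge z$.

Also $\theta\ge1-\tau$. To see this, take $m=W=V=0$, with $C=\{0\}$ if $\tau=\lambda$ and $C=H$ otherwise; then $u^k=(1-\tau)^ku^0$. Hence $\theta\ge z_*$ in all cases. ∎

**Remark 4.1.** All the examples in this proof are affine complementarity problems on cones, and $L$ is strictly block triangular if $K''$ is strictly triangular. Under (D), for $r<1$, $\rho=1$ and $K''=0$, the theorem gives $\theta=1-\lambda+\lambda r$.

The range (4.1) cannot be enlarged under the sole hypothesis $r<1$. Let $H=\mathbb R$, $V=0$, and let $\kappa<1$ be close to one. For $C=H$, $m=0$, $W(u)=-\kappa u$, each step multiplies $u$ by $1-\lambda\rho(1+\kappa)$. For $C=\{0\}$, $W=0$, $m(u)=-\kappa u$, the multiplier is $1-\lambda(1+\kappa)$. In both cases $r=\kappa$.

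The set $C$ in the last proof was adapted to the matrices. For smooth sets the same threshold appears without any such freedom.

**THEOREM 4.3.** Let $H$ be finite dimensional, let (D) hold, and let $r>1$. For each $J$, let $C_J$ be any compact convex set with nonempty interior and only one supporting hyperplane at each boundary point. Then some affine problem in $\mathcal P$, with this set $C$, has two solutions.

PROOF. Apply Lemma 4.3(i) to $N/r$ and $K/r$. If $\mathbf x_J=0$, replace $\mathbf a_J$ and $\mathbf w_J$ by zero. If $\mathbf x_J\ne0$, the function

$$f(s,t)=\langle\mathbf x-s\mathbf a,\mathbf x-t\mathbf w\rangle_J$$

is affine in each variable, hence harmonic, and $f(0,0)>0=f(1,1)$. It cannot have a local minimum at $(1,1)$, so it is negative somewhere in $[0,r]^2$. After rescaling $\mathbf a_J$ and $\mathbf w_J$, we have

$$|\mathbf a|\le N|\mathbf x|,\qquad |\mathbf w|\le K|\mathbf x|,\qquad \langle\mathbf x-\mathbf a,\mathbf x-\mathbf w\rangle_J<0\quad\text{whenever }\mathbf x_J\ne0.$$

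As in the last proof, choose linear $A,W,V$ with the prescribed majorants such that $A\mathbf x=\mathbf a$ and $(W+V)\mathbf x=\mathbf w$.

Let $p$ maximize $\langle\mathbf x-\mathbf w,\cdot\rangle$ on $C$. If $\mathbf x_J\ne0$, then $(\mathbf x-\mathbf w)_J$ is the only outer normal direction of $C_J$ at $p_J$. The strict inequality above shows that $(\mathbf x-\mathbf a)_J$ points into the interior of $C_J$. Hence $p+\varepsilon(\mathbf x-\mathbf a)\in C$ for some $\varepsilon>0$. Put

$$m(u)=Au-p,\qquad ET(u)=u-Wu-Vu-\varepsilon(\mathbf x-\mathbf w),\qquad L=-E^{-1}V.$$

The vector $-ET(0)=\varepsilon(\mathbf x-\mathbf w)$ is normal to $C$ at $0-m(0)=p$. Also $T(\varepsilon\mathbf x)=0$ and $\varepsilon\mathbf x-m(\varepsilon\mathbf x)\in C$. So $0$ and $\varepsilon\mathbf x$ are both solutions. ∎

We now compare these results with Theorem 4.2 of [1]. Its hypothesis, for $T(u)=Mu+q$ on $\mathbb R^n$ and strictly triangular $L$, is $\sigma(G)<1$, where

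$$G=(I-\lambda\rho E|L|)^{-1}\big[2\lambda N+|I-\lambda\rho E(M-L)|\big].\tag{4.11}$$

The next theorem shows that this hypothesis has to be changed for every set which is not a box.

**THEOREM 4.4.** Let $C\subset\mathbb R^n$ be nonempty, closed and convex, and not a product of intervals. Take $E=I$, $m=0$, $N=L=0$ and $\lambda=\rho=1$. Then there are $M$ and $q$ such that $\sigma(G)=0$, and yet Algorithm 3.1 has a cycle of length two in $C$.

PROOF. If each coordinate $(P_Cy)_j$ depended on $y_j$ alone, then $C=P_C(\mathbb R^n)$ would be a product of intervals. So there are $y,y'$ and $j$ with $y_j=y_j'$ such that $p=P_Cy$ and $p'=P_Cy'$ satisfy $p_j\ne p'_j$. Put

$$W(u)=y'+\frac{u_j-p_j}{p'_j-p_j}\,(y-y'),\qquad Mu+q=u-W(u).$$

Only column $j$ of $G=|I-M|$ is nonzero, and $G_{jj}=0$. Hence $G^2=0$. On the other hand, $P_CW(p)=p'$ and $P_CW(p')=p$. ∎

**Special Cases 4.1.**

(i) *Boxes.* Let $\mathcal J$ consist of singletons. Since $\varphi(y,a,w)\le0$ implies $y\le a+w$, system (2.6) gives $tx\le(N+K)x$. Hence $r\le\sigma(N+K)$. Put

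$$S=\lambda\rho E|L|+|I-\lambda\rho E(M-L)|.$$

If $\sigma(G)<1$, then $I-S-2\lambda N$ has the non-negative inverse $(I-G)^{-1}(I-\lambda\rho E|L|)^{-1}$. Therefore $\sigma(S+2\lambda N)<1$; see [24].

If $\lambda\ge\frac12$, rescale $(\rho,E)$ to $(1/\lambda,\lambda\rho E)$; then $K=S$. If instead $\rho e_iM_{ii}\le1$ for all $i$, rescale to $(1,\rho E)$; then $S=(1-\lambda)I+\lambda K$. In both cases $\sigma(N+K)<1$, so Theorem 4.1 contains Theorem 4.2 of [1].

Some proviso of this kind is needed in that theorem. For $n=1$, $\lambda=\frac14$, $\rho=4$, $E=M=N=1$, $L=0$ and $m(u)=u+1$, we have $G=\frac12$, but $u-m(u)$ never lies in $[0,b]$.

(ii) *Symmetric majorants.* By (2.7), $r\le\|\hat N+\hat K\|$ for every partition. If $E^{-1}(N+K)$ is symmetric, this norm equals $\sigma(N+K)$. For such data, the condition $\sigma(N+K)<1$ suffices on every closed convex set.

(iii) *A fixed set.* Let $N=0$, and let $\mathcal J$ have one member. Since $\varphi(y,0,w)=y(y-w)$, the Perron–Frobenius theorem gives $r=\sigma\big(\frac12(\hat K+\hat K^T)\big)$.

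(iv) *One component.* Let $n=1$, $L=0$, $E=I$, and let $\alpha,\beta,\gamma$ be as in Section 1. Rescale $(\rho,1)$ to $(\rho/e,e)$ with $e\ge\lambda\rho$. We may take $K^2=1-2e\alpha+e^2\beta^2$, and (2.7) gives $r^2\le\gamma^2+K^2$. A suitable $e$ exists, and Theorem 4.1 applies, whenever

$$\gamma<\frac\alpha\beta,\qquad 0<\lambda\le1,\qquad 0<\lambda\rho<\frac{\alpha+\sqrt{\alpha^2-\beta^2\gamma^2}}{\beta^2}.$$

Thus Theorem 4.3 of [1] is also included, and the bound on $\gamma$ agrees with the threshold of [13,14].

We close with two examples in which $m$ is present and the constraint couples different components.

**Example 4.1.** Let $n=2$ and $E=I$, and let $C$ be an arbitrary nonempty closed convex set. For $\gamma,\kappa>0$, take

$$N=\begin{pmatrix}0&\gamma\\0&0\end{pmatrix},\qquad K'=\begin{pmatrix}0&\kappa\\0&0\end{pmatrix},\qquad K''=0.$$

System (2.6) reads $\varphi(tx_1,\gamma x_2,\kappa x_2)+t^2x_2^2\le0$. The minimum of $\varphi(\cdot,a,w)$ is $-(a+w)^2/4$, attained at $|a-w|/2$. Hence

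$$r=\frac{\gamma+\kappa}{2}.$$

If $\gamma+\kappa<2$, then $z_*$ is the root in $(1-\tau,1)$ of

$$\frac{\lambda\gamma}{z-1+\lambda}+\frac{\lambda\rho\kappa}{z-1+\lambda\rho}=2.$$

For instance, the algorithm converges on every closed convex set when $\gamma=\frac32$ and $\kappa=\frac14$. All the explicit bounds on $\gamma$ quoted in Section 1 require $\gamma<1$.

**Example 4.2.** For scalar components, $r<1$ can be the exact condition for convergence even where uniqueness holds beyond it. On $\mathbb R^6$, let $E=I$, $L=0$, $\lambda=\rho=1$, and let $\mathcal J$ consist of $\{1,2\}$ and four singletons. For $\kappa>0$, let $N$ and $K$ be the moduli of the matrices of

$$m(u)=(\kappa u_1,-\kappa u_6,0,0,0,0),\qquad W(u)=(-\kappa u_5,\kappa u_2,u_1,u_2,u_3,u_4).$$

For $t=1$, the last four inequalities in (2.6) give $x_5\le x_3\le x_1$ and $x_6\le x_4\le x_2$. The remaining one gives $(1-2\kappa^2)(x_1^2+x_2^2)\le0$. So $r<1$ for $\kappa<1/\sqrt2$.

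Let $d$ be the difference of two solutions of any problem on $\mathbb R^6$ with these majorants. From (2.3) we obtain in the same way $|d_5|\le|d_3|\le|d_1|$ and $|d_6|\le|d_4|\le|d_2|$. For $\kappa<1$ the block $\{1,2\}$ then gives $(1-\kappa)^2(d_1^2+d_2^2)\le0$. So uniqueness holds for all $\kappa<1$.

Nevertheless, convergence fails at $\kappa=1/\sqrt2$. Take $C=\{u:u_1=u_2\}$, $f_k=\cos(k\pi/4)$ and $g_k=-\sin(k\pi/4)$. Then

$$f_{k+1}-\kappa f_k=g_{k+1}+\kappa g_{k-2},\qquad f_{k+1}+\kappa f_{k-2}=-(g_{k+1}-\kappa g_k).$$

By Lemma 3.1, the sequence $u^k=(f_k,g_k,f_{k-1},g_{k-1},f_{k-2},g_{k-2})$ obeys (3.1). It has period eight.

## CONCLUSION.

The restriction to boxes in [1] can be removed, provided that the spectral radius is replaced by $r(N,K)$. The condition $r<1$ gives linear convergence on general convex sets, for all parameters in (4.1). Under (D), no weaker condition on the majorants can do so. Two points are not settled here. When (D) fails, the range $1\le r<\sqrt2$ is not decided in general. When $\rho\ne1$ and $z_*<\sqrt{1-\tau}$, we have only bounds for the worst convergence factor.
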